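# Sharp, Distribution-free Coverage Limits for Lazy Predictive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much coverage a jackknife+ interval can lose when its leave-one-out models are ridge regressions on a linearized network, as in the DP-Lazy method of Gao, Raskutti and Willett. Their guarantee starts from miscoverage $2\alpha$. We show that the true level is governed by the effective dimension $d$ of the ridge step. With exchangeable data, a fixed initialization and an arbitrarily small relative widening of the interval, the worst-case miscoverage is $\alpha+\min\{\alpha,d/n\}+o(1)$. The upper bound needs no stability assumption and extends to private initializations. The loss also occurs for i.i.d. data. There the excess $d/n$ is attained, including its constant, as $d/(\alpha n)\to0$, and ordinary ridge regression with fewer features than samples can have miscoverage arbitrarily close to $3\alpha/2$.

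## 1 Introduction

Leave-one-out residuals are a classical tool for calibrating prediction intervals. The jackknife+ of Barber et al. (2021) turns them into intervals that miss with probability at most $2\alpha$, for any symmetric algorithm and any exchangeable data. The miscoverage seen in practice is usually close to $\alpha$. One line of work explains this through algorithmic stability (Barber et al., 2021; Steinberger and Leeb, 2023; Amann et al., 2023; Liang and Barber, 2025), and Gasparin (2026) removes the factor of two by randomizing the level. At a fixed level the factor is necessary, by Theorem 2 of Barber et al. (2021). The algorithm in that example is built for the purpose: it multiplies together random signs attached to the training points.

Gao et al. (2023) make the jackknife+ affordable for neural networks. They train once with $(\epsilon,\delta)$-differential privacy (DP) and obtain each leave-one-out model from a linearization. They bound the miscoverage by $2\alpha+3\sqrt{2\eta+2\epsilon+\delta}$, where $\eta$ is a stability parameter. The price of privacy in conformal prediction has since been identified by Cho and Awan (2026). The leading term $2\alpha$ remains, and it reappears in the general guarantee of Cong and Liu (2026) for approximate leave-one-out fits. Since a lazy fit is only a ridge regression, one may hope to replace $2\alpha$ by $\alpha$. Our aim is to find out how far this is possible.

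The answer is that each effective parameter can cost $1/n$ of coverage, and asymptotically no more. The upper bound comes from showing that each point missed beyond the nominal number uses up about one unit of leverage. For the i.i.d. lower bounds we show that ridge regression can compute the parity of a count exactly, so that the data alone can supply the behavior that Barber et al. put into their algorithm. To our knowledge, these are the first i.i.d. examples in which the jackknife+ with ridge regression falls short of marginal coverage $1-\alpha$ by a constant. The failures found by Bian and Barber (2023) concern training-conditional coverage.

## 2 Preliminaries

Throughout, $N=n+1$, $0<\alpha\le1/2$ and $\ell=\lfloor\alpha N\rfloor\ge1$. For a list of $n$ numbers, $Q^-_\alpha$ is the $\ell$-th smallest and $Q^+_\alpha$ is the $\ell$-th largest.

### 2.1 Distribution-free Prediction Intervals

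The points $Z_i=(X_i,Y_i)$, $i\le n$, are the training data, and $Z_N$ is the test point. Let $\hat f_{-j}$ be the $j$-th leave-one-out model and $R_j=|Y_j-\hat f_{-j}(X_j)|$.

**Relaxed jackknife+ interval.** For $\kappa,\nu\ge0$, define
$$
\widehat C^{\kappa,\nu}(x)=\Big[Q^-_\alpha\{\hat f_{-j}(x)-(1+\kappa)R_j\}-\nu,\ \ Q^+_\alpha\{\hat f_{-j}(x)+(1+\kappa)R_j\}+\nu\Big],
$$
and let $\mathrm{err}=\mathbb P[Y_N\notin\widehat C^{\kappa,\nu}(X_N)]$. The jackknife+ has $\kappa=\nu=0$. Gao et al. use the additive relaxation $\nu$, and $\kappa$ is its scale-free counterpart.

**Summary of coverage limits.** Table 1 compares the known worst case with our results. The number of parameters $M$ and the effective dimension $d\le M$ are defined in Section 3.

*Table 1: Worst-case miscoverage as $n\to\infty$. The lazy rows have $\epsilon=\delta=0$ and fixed $\kappa>0$.*

| Fitting rule | Data | Lower bound | Upper bound |
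|---|---|---|---|
| Arbitrary (Barber et al.) | i.i.d. | $2\alpha$ | $2\alpha$ |
| Lazy, $d\le\gamma N$ or $M\le\gamma N$ | exchangeable | $\alpha+\min\{\alpha,\gamma\}$ | $\alpha+\min\{\alpha,\gamma\}$ |
| Lazy, $M\le\gamma N$, $\alpha\le1/5$ | i.i.d. | $\alpha+\min\{\alpha/2,\gamma/(3e)\}$ | $\alpha+\min\{\alpha,\gamma\}$ |
| Lazy, $d\le\gamma N$, $\gamma/\alpha\to0$ | i.i.d. | $\alpha+(1-o(1))\gamma$ | $\alpha+\gamma$ |

## 3 Method

### 3.1 Lazy Estimation

Let $f(x;\theta)$ be a model with $\theta\in\mathbb R^M$. Given an initialization $\theta_0$, put $\phi(x)=\nabla_\theta f(x;\theta_0)$. The lazy fit to a set $S$ of observations, with penalty $\lambda>0$, predicts $f(x;\theta_0)+\phi(x)^\top\Delta_S$, where
$$
\Delta_S=\arg\min_\Delta\ \sum_{i\in S}\big(Y_i-f(X_i;\theta_0)-\phi(X_i)^\top\Delta\big)^2+\lambda\|\Delta\|^2 .
$$
We take $\hat f_{-j}$ to be the lazy fit to $[n]\setminus\{j\}$. Gao et al. predict with $f(x;\theta_0+\Delta_S)$. The two predictions agree when $f$ is linear in $\theta$, as it is in all our lower bounds. Remark 1 treats the general case.

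### 3.2 Private Initialization

The initialization is $\theta_0=\mathcal A^{\rm DP}(Z_1,\dots,Z_n)$. We assume that the output law of $\mathcal A^{\rm DP}$ does not depend on the order of its input, and that
$$
\mathbb P[\mathcal A^{\rm DP}(\mathcal D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A^{\rm DP}(\mathcal D')\in E]+\delta
$$
whenever $\mathcal D$ and $\mathcal D'$ differ by adding or deleting one point.

### 3.3 Effective Dimension

Let $\Phi$ have rows $\phi(X_1),\dots,\phi(X_N)$, and let $H=\Phi(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top$. The effective dimension is $d=\mathbb E\operatorname{tr}H$, with the gradients taken at $\theta^+=\mathcal A^{\rm DP}(Z_1,\dots,Z_N)$. It satisfies $d\le\min\{M,N\}$.

## 4 Coverage Guarantee and Lower Bounds

**Theorem 1.** *If $Z_1,\dots,Z_N$ are exchangeable, then for every model, every $\lambda,\kappa>0$ and every $\nu\ge0$,*
$$
\mathrm{err}\le e^\epsilon\left(\alpha+\min\Big\{\alpha,\ \frac{d+(1+2/\kappa)\sqrt{2d}}{N}\Big\}\right)+\delta .
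$$
*The minimum may also be replaced by $(1+2/\kappa)\sqrt{2\,\mathbb E\|\nabla_\theta f(X_1;\theta^+)\|^2/(\lambda N)}$.*

**Remark 1.** Gao et al. run their experiments at $\alpha=0.1$, $\epsilon=0.01$ and $\delta=10^{-3}$. There their bound exceeds $0.63$, even with $\eta=0$. The bound of Theorem 1 is below $0.204$, and it approaches about $0.102$ when $d=o(n)$.

Theorem 1 also transfers to their interval. Let $\Gamma$ be the largest gap between the nonlinear and linearized predictions of the $j$-th fit at $X_j$ or $X_N$, over all $j$. Their interval contains $\widehat C^{\kappa,0}$ whenever $\kappa\max_jR_j+2\Gamma\le\nu$. It therefore obeys the same bound with $\mathbb P[\kappa\max_jR_j+2\Gamma>\nu]$ added.

In the next two theorems $f(x;\theta)=x^\top\theta$ and $\theta_0=0$, so the lazy fit is ordinary ridge regression. The parameters $\lambda>0$ and $\kappa,\nu\ge0$ are arbitrary.

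**Theorem 2.** *For every $1\le M\le\ell-1$ there are exchangeable data in dimension $M$ with $\mathrm{err}\ge(\ell+M)/N$. If $\kappa=0$, there are exchangeable data in dimension one with $\mathrm{err}\ge(2\ell-1)/N$.*

The first claim matches Theorem 1. The second shows that Theorem 1 needs $\kappa>0$.

**Theorem 3.** *Fix $\gamma>0$ and $\omega\in(0,1)$.*

*(a) If $\alpha\le1/5$, then for all large $n$ there are i.i.d. data in dimension $M\le\gamma N$ with*
$$\mathrm{err}\ge\alpha+(1-\omega)\min\{\alpha/2,\ \gamma/(3e)\}.$$

*(b) There is $c_\omega>0$, depending only on $\omega$, such that if $\gamma\le c_\omega\alpha$, then for all large $n$ there are i.i.d. data with $d\le\gamma N$ and*
$$\mathrm{err}\ge\alpha+(1-\omega)\gamma .$$

**Remark 2.** These examples satisfy the hypotheses of Gao et al. with $\epsilon=\delta=\eta=0$. Even for linear models, then, their leading term $2\alpha$ cannot be lowered for exchangeable data, and cannot be lowered below $3\alpha/2$ for i.i.d. data. For instance, with about $0.41n$ features, a nominal 90% interval can have coverage arbitrarily close to 85%. The lower bounds persist, up to an arbitrarily small loss, when $\theta_0$ comes from DP-SGD (Abadi et al., 2016) with any fixed tuning; see Appendix A.2.

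### 4.1 Proof Overview

We use the pairwise comparisons of Barber et al. (2021). Fix $\theta_0$, and let $r_{ij}$ be the signed residual at $Z_i$ of the lazy fit to $[N]\setminus\{i,j\}$. Say that $i$ *beats* $j$ with sign $s\in\{\pm1\}$ if
$$s\,r_{ij}>(1+\kappa)|r_{ji}|.$$
Say that $i$ is *missed* if, with a single sign, it beats all but at most $\ell-1$ of the other points. By the definition of the quantiles, $Y_N\notin\widehat C^{\kappa,0}(X_N)$ exactly when $N$ is missed.

If the comparisons followed one ranking, at most $\ell$ points would be missed. For Theorem 1, we show that they follow the ranking by leave-one-out residuals except on pairs that $H$ couples strongly. We then bound the number of such pairs through the leverages $H_{ii}$.

The lower bounds use high-leverage points whose residual can be any affine function of the other points' residuals. In Theorem 2, such a point detects which observation was deleted. This is impossible for an i.i.d. sample, but a deletion does change the parity of a count. One parity gives three groups that beat one another cyclically, which proves Theorem 3(a). For (b), we combine many parities through the tribes function of Ben-Or and Linial (1985). The resulting residual is nearly always small, yet nearly always one deletion away from being large. Complete proofs are in the Appendix.

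## 5 Discussion and Limitations

The factor of two for lazy training is a consequence of dimension. For the slightly widened interval, as $\epsilon,\delta\to0$, nominal coverage holds asymptotically over all distributions if and only if the allowed effective dimension is $o(n)$. This threshold is the same for exchangeable and for i.i.d. data.

We have not found the exact i.i.d. worst case when $d$ is comparable to $\alpha n$ or larger. With no restriction on $d$, it lies between $3\alpha/2$ and $2\alpha$ for $\alpha\le1/5$. We also do not know whether independence allows $\kappa=0$ in Theorem 1. That theorem concerns squared loss, and it reaches nonlinear predictions only through Remark 1.

Finally, our examples depend on $n$ and are very badly scaled. Some of this is unavoidable: by the last claim of Theorem 1, a constant loss requires $\mathbb E\|\nabla_\theta f\|^2/\lambda$ of order at least $n$. The examples show the limits of distribution-free guarantees and are not evidence about typical data.

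## A Appendix

### A.1 Complete Proof of Theorem 1

We may take $\nu=0$. In Steps 1–3 the $N$ points and $\theta_0$ are fixed. Let $A=I-H=(I+\Phi\Phi^\top/\lambda)^{-1}$ and $y_i=Y_i-f(X_i;\theta_0)$. We use the classical deletion formula (Cook and Weisberg, 1982)
$$
A_{ii}r_{ij}+A_{ij}r_{ji}=(Ay)_i. \tag{1}
$$
To verify it, replace $y_i$ and $y_j$ by their predictions from the fit that omits both. That fit is then also the fit to all $N$ points. Its residual vector $A(y-r_{ij}\mathbf e_i-r_{ji}\mathbf e_j)$ therefore vanishes in coordinate $i$.

**Step 1. Weakly coupled pairs follow one ranking.** Put $\sigma=\kappa/(2+\kappa)$ and $\bar r_i=(Ay)_i/A_{ii}$. Suppose that $|A_{ij}|\le\sigma\min\{A_{ii},A_{jj}\}$ and that $i$ beats $j$. Since $(1+\sigma)/(1-\sigma)=1+\kappa$, formula (1) gives
$$
|\bar r_i|-|\bar r_j|\ge(1-\sigma)|r_{ij}|-(1+\sigma)|r_{ji}|>0 .
$$

**Step 2. Strong coupling requires leverage.** Let $D_i=\#\{j\ne i:|A_{ij}|>\sigma A_{ii}\}$. Because $A^2\preceq A$, we have $\sum_{j\ne i}A_{ij}^2\le A_{ii}-A_{ii}^2$. Also $A_{ii}\ge1/(A^{-1})_{ii}$. Hence
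$$
\sigma^2D_i\le\frac{H_{ii}}{1-H_{ii}}\le\frac{\|\phi(X_i)\|^2}{\lambda}. \tag{2}
$$
In particular $H_{ii}\ge\psi(D_i)$, where $\psi(t)=\sigma^2t/(1+\sigma^2t)$.

**Step 3. Count the missed points.** Suppose that $\ell+m$ points are missed, with $m\ge1$. Take any set $U$ of $\ell+k$ missed points, listed in nonincreasing order of $|\bar r_i|$. The point in position $\ell+p$ beats at least $p$ of its predecessors. By Step 1, each such pair $\{i,j\}$ is counted in $D_i$ or $D_j$. Thus
$$
\sum_{i\in U}D_i\ge1+2+\dots+k. \tag{3}
$$
We claim that for every $t>0$,
$$
\sum_{i=1}^N\min\{D_i,t\}\ge\sum_{p=1}^m\min\{p,t\}. \tag{4}
$$
Suppose $m'$ missed points have $D_i>t$. They contribute $m't$ to the left side, which suffices if $m'\ge m$. Otherwise, apply (3) to the remaining missed points. They contribute at least $1+\dots+(m-m')$, and (4) follows.

Now $\psi(D)=\int_0^\infty\min\{D,t\}\,(-\psi''(t))\,dt$, and $-\psi''\ge0$. Integrating (4) gives
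$$
\operatorname{tr}H\ge\sum_i\psi(D_i)\ge\sum_{p=1}^m\psi(p)\ge\int_0^m\psi(t)\,dt=m-\sigma^{-2}\log(1+\sigma^2m).
$$
For $u,v\ge0$, the inequality $u-\log(1+u)\le v$ implies $u\le v+\sqrt{2v}$. Indeed, its left side is increasing in $u$, and $\log(1+\sqrt{2v}+v)\le\sqrt{2v}$. Therefore
$$
m\le\operatorname{tr}H+\sigma^{-1}\sqrt{2\operatorname{tr}H}. \tag{5}
$$
Two further bounds hold:
$$
m\le\ell-1,\qquad m\le\sigma^{-1}\Big(2\sum_i\|\phi(X_i)\|^2/\lambda\Big)^{1/2}. \tag{6}
$$
The first is the count of Barber et al.: two points cannot beat each other, so $\binom{\ell+m}{2}\le(\ell+m)(\ell-1)$. The second follows from (2) and (3).

**Step 4. Change the initialization.** With initialization $\theta^+$, the joint law of the data and the initialization is invariant under permutations of the $N$ points. The probability that $N$ is missed then equals the expected fraction of missed points. We bound this fraction by (5), (6) and Jensen's inequality, using $\ell\le\alpha N$ and $\sigma^{-1}=1+2/\kappa$.

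It remains to pass from $\theta^+$ to $\mathcal A^{\rm DP}(Z_1,\dots,Z_n)$, which we do as in Cho and Awan (2026). Given the $N$ points, the initializations for which $N$ is missed form a fixed set. Apply the privacy inequality to this set and average over the data. ∎

### A.2 Complete Proof of Theorem 2

**Conventions for all lower bounds.** Our examples have finite support, so for each $n$ there are finitely many samples. Beating is a strict inequality, so it suffices to verify it in the limit of the auxiliary parameters.

We take $\lambda=1$ and $\nu=0$. Multiplying the features by $\sqrt\lambda$ gives any other penalty. Multiplying the labels by a large constant makes every margin exceed any given $\nu$.

The same scaling proves the last claim of Remark 2. An initialization $\theta_0$ changes a ridge prediction at $x$ by at most $\|x\|\|\theta_0\|$. For DP-SGD, gradient clipping makes $\|\theta_0\|$ bounded in probability, uniformly over datasets.

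We call $(0,0)$ the *null point*, and a point $(0,y)$ with $y>0$ an *anchor*. The next lemma adds high-leverage points, which we call *probes*, to any example.

**Lemma A.1.** *Let $\mathcal U$ be a finite set of labeled points. For a sample $S$ from $\mathcal U$, let $c_i(S)$, $i\in S$, be the in-sample residuals of its ridge fit. For each $p$ in a finite set, choose $y_p\in\mathbb R$ and $g_p:\mathcal U\to\mathbb R$, and append a new coordinate in which $u\in\mathcal U$ has the entry $g_p(u)/L$. Let probe $p$ be the point $(L\mathbf e_p,y_p)$.*

*Fit ridge regression to $S$ together with any sample of probes. As $L\to\infty$:*

1. *the residual at each point of $\mathcal U$ tends to its value under the original fit to $S$;*
2. *the residual at a probe in the sample tends to $0$;*
3. *the residual at a probe $p$ outside the sample tends to $y_p-\sum_{i\in S}g_p(i)c_i(S)$.*

From now on $q=1/(2+\kappa)$, so that $(1+\kappa)q<1$. Unspecified values of $g_p$ are zero.

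**First claim.** Let $\mathcal U$ consist of the null point and anchors $j=1,\dots,\ell$ with labels $q^j$, initially with no coordinates. For $p=1,\dots,M$, add a probe with
$$g_p(j)=q^{-j}\mathbb 1\{j\le p\},\qquad y_p=p+q^{\ell+p}.$$
The dimension is now $M$. The data are one copy of each anchor and probe, together with $N-\ell-M$ null points, in uniformly random order.

As $L\to\infty$, anchor $j$ has residual $q^j$ and null points have residual $0$. An omitted probe $p$ has residual $1+q^{\ell+p}$ if an anchor $j\le p$ is also omitted, and $q^{\ell+p}$ otherwise. With the positive sign, the comparisons are as follows.

- Anchor $j$ fails to beat only the anchors $1,\dots,j-1$ and the probes $p\ge j$. These number $\max\{j-1,M\}\le\ell-1$.
- Probe $p$ fails to beat only the probes $1,\dots,p-1$ and the anchors $p+1,\dots,\ell$. These number $\ell-1$.

So all $\ell+M$ of these points are missed.

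**Second claim.** Let $x_i=(-1)^i\,i\,t$ for $i\le2\ell-1$, and let the other points be null. Then $A=I-xx^\top/(1+\|x\|^2)$. Take $t>0$ so small that $A_{ii}>|A_{ij}|$ for all $i\ne j$. Choose the first $2\ell-1$ labels so that $(Ay)_i=A_{ii}$ for these indices.

For distinct $i,j\le2\ell-1$, formula (1) gives
$$
r_{ij}=\frac{A_{jj}(A_{ii}-A_{ij})}{A_{ii}A_{jj}-A_{ij}^2}>0 .
$$
So $r_{ij}-r_{ji}$ has the sign of $A_{ij}(A_{ii}-A_{jj})$, which is the sign of $(-1)^{i+j}(i-j)$. Thus $i$ beats the smaller indices of its own parity and the larger indices of the other parity. These are exactly $\ell-1$ of the other $2\ell-2$ indices. Against a null point $j$, we have $r_{ij}=1$ and $r_{ji}=0$. All $2\ell-1$ points are therefore missed. ∎

### A.3 Complete Proof of Theorem 3

The next lemma is a form of the classical relation between Cauchy kernels and Blaschke products (see Garnett, 1981).

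**Lemma A.2.** *For $\rho\in(0,1)$ and $u,v\in[k]$, put*
$$a_u=\rho^u,\qquad b_u=\rho^{-u},\qquad C_{uv}=\frac{2a_ua_v}{a_u^2+a_v^2}.$$
*Then $C$ is positive definite with unit diagonal, and $C\to I$ as $\rho\to0$. For every $S\subseteq[k]$,*
$$
b_S^\top C_{SS}^{-1}a_S=\mathbb 1\{|S|\text{ is odd}\}.
$$
*Moreover, $B_u(S):=a_u-C_{uS}C_{SS}^{-1}a_S$ satisfies $|B_u(S)|\le\rho$, and it vanishes if and only if $u\in S$.*

#### Part (a)

Fix $0<\mu<\min\{\alpha/2,\gamma/(3e)\}$ and $0<\zeta<\alpha-2\mu$. Let $k=\lfloor e\mu N\rfloor$ and $\rho=q$. Choose $\xi>0$ so that $(1+\kappa)\xi$ is smaller than every nonzero $|B_u(S)|$.

**Step 1. The points.** Take $k$ points, called *sites*, with labels $a_u$ and with features in $\mathbb R^k$ whose Gram matrix is $KC$, for a large scalar $K$. Add the null point and an anchor with label $2(1+\kappa)$.

Suppose a sample contains the set $S$ of sites, with multiplicities $m_u\ge1$. Let $z_u$ be $K$ times the sum of the in-sample residuals at site $u$. The ridge solution is $\sum_ic_ix_i$, so the prediction at site $v$ is $C_{vS}z$, and
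$$\big(C_{SS}+K^{-1}\operatorname{diag}(1/m_u)\big)z=a_S.$$
As $K\to\infty$, the residual at site $v$ tends to $B_v(S)$, and $b_S^\top z$ tends to $\mathbb 1\{|S|\text{ is odd}\}$.

Add $k$ *odd* probes, with $g_p(u)=-Kb_u$ and label $\xi$. Add $k$ *even* probes, with $g_p(u)=Kb_u$ and label $1+\xi$. Take $K$ large and then $L$ large. In the limit, a probe outside the sample has residual $1+\xi$ if its parity is that of $|S|$, and residual $\xi$ otherwise. The dimension is $3k\le\gamma N$.

**Step 2. The distribution.** Give each site and each probe probability $1/N$, and give the anchor probability $\alpha-2\mu-\zeta$. These sum to at most $3e\alpha/2<1$. The null point receives the rest.

**Step 3. The comparisons.** Draw $N$ points, and let $S$ be the set of sites that occur. Divide the sites and probes that occur exactly once into three groups:

- $G_1$ contains the sites;
- $G_2$ contains the probes whose parity is that of $|S|$;
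- $G_3$ contains the other probes.

Omitting a member of $G_1$ changes the parity of $|S|$, and omitting a probe does not. The limiting residuals are therefore as follows.

| Omitted pair | Residuals | Winner |
|---|---|---|
| $u\in G_1$, $p\in G_2$ | $B_u(S\setminus u)$ and $\xi$ | $u$ |
| $p\in G_2$, $p'\in G_3$ | $1+\xi$ and $\xi$ | $p$ |
| $p'\in G_3$, $u\in G_1$ | $1+\xi$ and $B_u(S\setminus u)$ | $p'$ |

Every group member also beats each null point and each copy of a repeated site or probe. Such an opponent has limiting residual $0$, and omitting it does not change the set of sites. A probe wins all these comparisons with positive sign, and a site $u$ wins them with the sign of $B_u(S\setminus u)$.

Hence a group member fails only against anchors and members of two groups. Anchors beat every point that is not an anchor.

**Step 4. The count.** The numbers of sites, odd probes and even probes that occur exactly once each have mean $k(1-1/N)^{N-1}=\mu N+o(N)$. Changing one observation changes each number by at most $2$. By the bounded differences inequality, each is $\mu N+o_P(N)$.

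Every anchor and every group member therefore fails against at most $(\alpha-\zeta)N+o_P(N)$ points. With probability tending to one, all of them are missed. Thus
$$\mathrm{err}\ge(\alpha-2\mu-\zeta)+3\mu-o(1).$$
Taking $\mu$ near its upper limit and $\zeta$ small proves (a). ∎

#### Part (b)

Fix an integer $w$ with $6/\sqrt w<\omega$. Put $T=\lceil2^w/\sqrt w\rceil$ and $c_\omega=1/(Tw+2)$. Fix $0<\zeta<\alpha-(Tw+1)\gamma$, and let $k=N^3$. For each $n$, we choose the auxiliary parameters in the order $\rho,\tau,\Lambda,\xi,L$.

**Step 1. Sites of small leverage.** Form $T$ *chains*, each a sequence of $w$ *blocks*. Each block is a copy of $[k]$, and its elements are again called sites. Site $u$ has label $a_u$ in the first block of a chain, and label $0$ in the other blocks.

Define a symmetric matrix $G$ indexed by all sites. Each diagonal block is $C$. The submatrix with rows in block $h$ and columns in block $h+1$ of the same chain is $-\tau ba^\top$. Apart from the transposes of these submatrices, all other entries are zero.

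For small $\rho$ and then small $\tau>0$, the matrix $(1+1/N)G-I$ is positive definite. Take it as the Gram matrix of the site features $x_u$. These features are linearly independent and have squared norm $1/N$.

Fit ridge regression to a set $S$ of distinct sites, and let $z=G_{SS}^{-1}y_S$. The in-sample residuals are $c=z/(1+1/N)$, the solution is $\beta(S)=\sum_{u\in S}c_ux_u$, and the prediction at a site $u\notin S$ is $G_{uS}z$.

Call a block *odd* or *even* according to how many of its sites lie in $S$. Call it *live* if all earlier blocks of its chain are odd, and *dead* otherwise. For block $h$ of a given chain, put
$$O_h=\tau^{1-h}\sum_{u\in S\cap\text{block }h}b_uz_u.$$

**Lemma A.3.** *For small enough $\tau>0$, the following hold for every $S$.*

1. *If one of the blocks $1,\dots,h$ is even, then $O_h=0$. Otherwise $|O_h-1|\le q^3$.*
2. *The residual at a site $u\notin S$ is zero if its block is dead, and nonzero if its block is live.*
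3. *Deleting from $S$ a site in a dead block does not change $\beta(S)$.*

Fix such a $\tau$. By linear independence, each block has a vector $o_h$ with $o_h^\top x_u=(1+1/N)\tau^{1-h}b_u$ on its own sites and $o_h^\top x_u=0$ on all other sites. Then $O_h=o_h^\top\beta(S)$ for every $S$.

**Step 2. The remaining points.** Add the null point, an *upper anchor* $(0,\xi)$ and a *lower anchor* $(0,q\xi)$. For each block with $h\ge2$, add a *substitute* $(\xi o_{h-1},\xi)$. Including at most $N$ of these points in a sample changes the normal equations, and hence the fit, by $O(\xi^2)$.

Finally, add $k$ probes with label $q^2\xi$ and with $g_p(u)=-\Lambda\sum_{\rm chains}o_w^\top x_u$ on the sites. Here $\Lambda/2$ exceeds $1+\kappa$ times the absolute value of every site residual in Step 1.

As $L\to\infty$, omitted points have the following residuals, up to $O(\xi^2)$.

| Class | Points | Residual |
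|---|---|---|
| large | sites of live blocks | nonzero, not depending on $\xi$ |
| large | upper anchor; substitutes of dead blocks | $\xi$ |
| | lower anchor | $q\xi$ |
| | probes | $q^2\xi+\Lambda\sum_{\rm chains}O_w$ |
| small | null point; sites of dead blocks; substitutes of live blocks | at most $q^3\xi$ in absolute value |

**Step 3. The distribution.** Give probability $\gamma$ to each substitute and to the lower anchor. Give total probability $\gamma$, spread uniformly, to each block and to the set of probes. Give the upper anchor probability $\alpha-\zeta-(Tw+1)\gamma$. These sum to less than $2\alpha\le1$, and the null point receives the rest.

Each block contributes either its sites or its substitute to the large class. That class therefore has probability exactly $\alpha-\zeta-\gamma$, whatever $S$ is.

For small $\xi$ and large $L$, every point other than a probe has features of squared norm at most $2/N$. By (2), it follows that $d\le\gamma N+2$.

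**Step 4. The comparisons.** Let $S$ be the set of sites in the training sample, and classify points according to $S$. With probability tending to one, no site or probe is repeated among the $N$ points.

Step 3 assigns probability to a fixed number of categories. With probability tending to one, every union of them has training frequency within $\zeta/2$ of its probability. For large $n$, the test point is then missed if it fails only against categories of total probability $\alpha-\zeta$.

Omitting a training point outside the live blocks changes neither $\beta(S)$ nor the status of any block. So a large test point beats all small points and all lower anchors, with a single sign. It can fail only against large points and probes, which have total probability $\alpha-\zeta$. It is therefore missed.

Let $E$ be the event that every chain has an even block and that some chain has exactly one. On $E$, every $O_w$ is zero, and two more kinds of test point are missed.

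- A lower anchor beats all small points and all probes. It can fail only against large points and lower anchors, which have total probability $\alpha-\zeta$.
- A probe beats all small points. Now take a chain with exactly one even block, and note that this block is live. Omitting any of its training sites makes every block of the chain odd, and raises the probe's residual above $\Lambda/2$. So the probe also beats all those sites, with positive sign. The remaining categories have total probability $(\alpha-\zeta-\gamma)-\gamma+2\gamma=\alpha-\zeta$.

Since the test point is independent of $S$,
$$
\mathrm{err}\ge\alpha-\zeta-\gamma+2\gamma\,\mathbb P(E)-o(1).
$$

**Step 5. The probability of $E$.** Let $V$ be the number of training points in a union of $j\ge1$ blocks. Then $\mathbb E(-1)^V=(1-2j\gamma)^n\to0$. The parities of the $Tw$ blocks thus converge in law to independent fair bits. For large $n$,
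$$
\mathbb P(E^c)\le T2^{-w}+(1-w2^{-w})^T+o(1)\le w^{-1/2}+2^{-w}+e^{-\sqrt w}+o(1)\le3/\sqrt w .
$$
Hence $\mathrm{err}\ge\alpha+(1-6/\sqrt w)\gamma-\zeta-o(1)$. Take $\zeta$ small, and run the construction with a slightly smaller $\gamma$ to absorb the additive $2$ in the bound on $d$. ∎

### A.4 Proofs of Supporting Lemmas

**Proof of Lemma A.1.** Let $\beta$ be the ridge solution and $\tilde c$ its in-sample residuals. Comparing the objective with its value at $\beta=0$ bounds both vectors uniformly in $L$. The new coordinates therefore contribute $O(1/L)$ to predictions on $\mathcal U$. The old coordinates of $\beta$ solve the original ridge problem with labels perturbed by $O(1/L)$, which proves claim 1.

If probe $p$ occurs $m_p$ times, the normal equation in its coordinate is
$$\beta_p=L^{-1}\sum_{i\in S}g_p(i)\tilde c_i+Lm_p\tilde c_p.$$
For $m_p\ge1$ this forces $\tilde c_p=O(1/L)$, which is claim 2. For $m_p=0$, the prediction at the probe is $L\beta_p=\sum_{i\in S}g_p(i)\tilde c_i$, and claim 3 follows from claim 1. ∎

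**Proof of Lemma A.2.** The matrix $C$ is the Gram matrix of the linearly independent unit vectors $\sqrt2\,a_ue^{-a_u^2t}$ in $L^2(0,\infty)$. Its off-diagonal entries are at most $2\rho$.

Let $z=C_{SS}^{-1}a_S$, and define
$$F(t)=1-\sum_{v\in S}\frac{2a_vz_v}{t+a_v^2}.$$
Then $B_u(S)=a_uF(a_u^2)$, so $F(a_u^2)=0$ for $u\in S$. Over the denominator $\prod_{v\in S}(t+a_v^2)$, the numerator of $F$ is monic of degree $|S|$. Therefore
$$F(t)=\prod_{v\in S}\frac{t-a_v^2}{t+a_v^2},$$
which gives the claims about $B_u(S)$. Evaluating both expressions for $F$ at $t=0$ gives $1-2b_S^\top z=(-1)^{|S|}$. ∎

**Proof of Lemma A.3.** The chains do not interact, so fix one. Let $S_h$ be the part of $S$ in block $h$, and write $z_{S_h}=\tau^{h-1}v_h$. Then $O_h=b_{S_h}^\top v_h$. With $O_0=1$, the system $G_{SS}z=y_S$ becomes
$$
C_{S_hS_h}v_h=O_{h-1}\,a_{S_h}+\tau^2\big(a_{S_{h+1}}^\top v_{h+1}\big)b_{S_h},\qquad h=1,\dots,w, \tag{7}
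$$
where the last term is absent for $h=w$.

Let $m$ be the last live block. Set $v_h=0$ for $h>m$, and solve the equations with $h\le m$. This is possible because principal submatrices of $G$ are invertible. The solution has $v_m=O_{m-1}C_{S_mS_m}^{-1}a_{S_m}$. By Lemma A.2, $O_m$ is exactly zero if block $m$ is even.

When $m<w$, block $m$ is even, so the equations with $h>m$ hold as well. We have thus found the solution of (7). It vanishes on the dead blocks and does not depend on their contents. This proves claim 3 and the first half of claim 1.

As $\tau\to0$, the equations with $h\le m$ tend to an invertible block triangular system. Blocks $1,\dots,m-1$ are odd, so by Lemma A.2 its solution is $v_h=C_{S_hS_h}^{-1}a_{S_h}$. Hence $O_h\to1$ whenever blocks $1,\dots,h$ are odd.

Finally, the residual at a site $u\notin S$ in block $h$ is
$$
\tau^{h-1}\Big[O_{h-1}a_u+\tau^2\big(a_{S_{h+1}}^\top v_{h+1}\big)b_u-C_{uS_h}v_h\Big].
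$$
The bracket is zero for $h>m$. For $h\le m$, it tends to $B_u(S_h)\ne0$. There are finitely many sets $S$, so one small $\tau$ works for all of them. ∎
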